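# A SHORT CONVERGENCE PROOF FOR THE ESLAMIAN–KAMANDI ALGORITHM FOR MONOTONE INCLUSION AND COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Eslamian and Kamandi for an inertial Tseng–viscosity algorithm in a real Hilbert space. The algorithm seeks a common zero of finitely many sums $A+B$, with $A$ monotone and Lipschitz and $B$ maximal monotone, that is also fixed by finitely many generalized demimetric mappings $T$ with $I-T$ demiclosed at zero. As in the original theorem, such a point is assumed to exist, and the conditions on the parameters are unchanged. We show directly that, from some index on, each step either lands in a prescribed ball about the solution or shortens the distance to it by a fixed multiple of the viscosity parameter. The proof needs no preliminary bound on the iterates, no convergence lemma for real sequences and no maximality theorem for sums of operators.

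*2020 Mathematics Subject Classification.* Primary: 47H05, 47H10; Secondary: 47J25.

*Key words and phrases.* Monotone inclusion, generalized demimetric mapping, Tseng's splitting, viscosity approximation, strong convergence.

## 1. Introduction

Inclusion problems and fixed point problems provide a common language for variational inequalities, convex minimization and feasibility problems. Let $\mathcal H$ be a real Hilbert space. Given a monotone Lipschitz operator $A:\mathcal H\to\mathcal H$ and a maximal monotone operator $B:\mathcal H\to2^{\mathcal H}$, the monotone inclusion problem asks for a point $x$ with

$$0\in(A+B)x. \tag{1}$$

The forward-backward method of Lions and Mercier [12] and Passty [16] need not converge under these assumptions alone. Tseng [20] obtained weak convergence by adding a second forward step, passing from $w$ to $v$ by

$$u=(I+\lambda B)^{-1}(w-\lambda Aw),\qquad v=u+\lambda(Aw-Au). \tag{2}$$

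Gibali and Thong [9] obtained strong convergence by combining (2) with an adaptive step size and Moudafi's viscosity method [15].

On the fixed point side, we work with the following class, due to Kawasaki and Takahashi [11].

**Definition 1.1.** Let $\zeta\ne0$. A mapping $T:\mathcal H\to\mathcal H$ is *$\zeta$-generalized demimetric* if its fixed point set $\operatorname{Fix}(T)$ is nonempty and

$$\zeta\langle v-x,\,v-Tv\rangle\ge\|v-Tv\|^2\qquad\text{for all }v\in\mathcal H,\ x\in\operatorname{Fix}(T). \tag{3}$$

Eslamian and Kamandi [7] considered $m$ pairs $A^{(i)},B^{(i)}$ as in (1), together with $m$ generalized demimetric mappings $T^{(i)}$, and sought a point of

$$\Omega=\bigcap_{i=1}^m\Big(\operatorname{Fix}(T^{(i)})\cap(A^{(i)}+B^{(i)})^{-1}(0)\Big). \tag{4}$$

Their algorithm runs Tseng steps and relaxed fixed point steps in parallel, with an inertial term in the spirit of Polyak [17] and a final viscosity step. Their main result [7, Theorem 3.1] gives strong convergence when $\Omega\neq\emptyset$, each $I-T^{(i)}$ is demiclosed at zero, and the parameters satisfy the conditions recalled in Section 3.

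The proof in [7] first bounds the iterates by induction. It then derives two recursive inequalities for the squared distance to the solution and applies a lemma of He and Yang [10] on real sequences. This is the usual plan for such theorems. Elsewhere the last step is carried out with the lemmas of Xu [21] and Maingé [13], or with that of Saejung and Yotkaew [18]. The closest general results known to us are those of Aoyama, Kimura and Kohsaka [1] and Aoyama and Kohsaka [2] on strongly quasi-nonexpansive sequences. They too rest on lemmas about real sequences, as does the recent finite-dimensional analysis of Halpern's iteration in [3].

In this paper we prove the full theorem of [7] without that machinery. Let $r_n$ be the distance from the $n$th iterate to the expected limit, $\xi_n$ the viscosity parameter and $b$ the contraction constant. Under the hypotheses of the theorem we show that, for each $\varepsilon>0$ and all large $n$,

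$$r_{n+1}\le\max\{2\varepsilon,\ r_n-(1-b)\varepsilon\xi_n\}.$$

Since $\sum\xi_n=\infty$, convergence follows at once. At the indices where this estimate fails, a single inequality between unsquared distances, (14) below, does three jobs: it bounds the iterates, it forces the residuals to zero, and it gives the contradiction.

Several ingredients are borrowed. Descent outside a ball is a classical device for subgradient methods [19]. It was used for variational inequalities in Euclidean space by Fukushima [8] and by Cegielski, Gibali, Reich and Zalas [6], alongside separate proofs of boundedness and asymptotic feasibility. The idea of examining only the indices at which the distance fails to decrease enough comes from [13, 18]. The estimates in Step 1 of our proof are those of [20, 9, 7], and we reprove them. Our contribution is the arrangement of the argument around (14).

## 2. Preliminaries

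We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** An operator $M:\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle g-g',s-s'\rangle\ge0$ whenever $g\in Ms$ and $g'\in Ms'$. It is *maximal monotone* if, in addition, it has no proper monotone extension. For $T:\mathcal H\to\mathcal H$, the mapping $I-T$ is *demiclosed at zero* if $v_n\rightharpoonup x$ and $v_n-Tv_n\to0$ imply $Tx=x$.

The proof of the main theorem quotes only four textbook facts (see [5]).

- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for all $x\in\mathcal H$ and $y\in C$.
- A contraction of $\mathcal H$ has a unique fixed point.
- A bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- If $B$ is maximal monotone and $\lambda>0$, then $(I+\lambda B)^{-1}$ is single-valued and defined on all of $\mathcal H$ (Minty [14]). This is already needed to define (2).

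The next two lemmas are known, and we include their proofs. The test in Lemma 2.2(b) goes back to Minty [14]. The description of a fixed point set by affine inequalities is as in Bauschke and Combettes [4].

**Lemma 2.2.** *Let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz, and let $B$ be maximal monotone.*

(a) *If $\lambda>0$ and $w,u,v$ are related by (2), then $(w-v)/\lambda\in(A+B)u$.*

(b) *We have $0\in(A+B)x$ if and only if $\langle g,s-x\rangle\ge0$ whenever $g\in(A+B)s$.*

*Proof.* (a) By the definition of $u$, we have $(w-u)/\lambda-Aw\in Bu$. Add $Au$.

(b) Necessity holds because $A+B$ is monotone. For sufficiency, apply (2) with $w=x$ and $\lambda L<1$. By (a) and the hypothesis,

$$0\le\langle x-v,u-x\rangle=-\|x-u\|^2+\lambda\langle Ax-Au,x-u\rangle\le-(1-\lambda L)\|x-u\|^2.$$

Hence $u=x$, so $v=x$, and (a) gives $0\in(A+B)x$. $\square$

**Lemma 2.3.** *The set $\Omega$ in (4) is closed and convex.*

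*Proof.* If a point $x$ satisfies the inequality in (3) for every $v$, then taking $v=x$ gives $Tx=x$. So $\operatorname{Fix}(T^{(i)})$ is the solution set of a family of continuous affine inequalities in $x$. By Lemma 2.2(b), so is $(A^{(i)}+B^{(i)})^{-1}(0)$. $\square$

## 3. Algorithm and convergence analysis

We now state the theorem of Eslamian and Kamandi and give the new proof.

**Theorem 3.1** ([7, Theorem 3.1]). *Let $\mathcal H$ be a real Hilbert space. For $i=1,\dots,m$, suppose that $B^{(i)}:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $A^{(i)}:\mathcal H\to\mathcal H$ is monotone and $L^{(i)}$-Lipschitz with $L^{(i)}>0$, and $T^{(i)}:\mathcal H\to\mathcal H$ is $\zeta^{(i)}$-generalized demimetric with $\zeta^{(i)}\neq0$ and $I-T^{(i)}$ demiclosed at zero. Suppose that the set $\Omega$ in (4) is nonempty and that $f:\mathcal H\to\mathcal H$ is a contraction with constant $b\in[0,1)$.*

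*Choose $\alpha>0$, $\gamma^{(i)}\in(0,1)$, $\lambda_1^{(i)}>0$ and $x_0,x_1\in\mathcal H$, and put $l^{(i)}=\zeta^{(i)}/|\zeta^{(i)}|$. For $n\ge1$ define*

$$
\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
u_n^{(i)}=(I+\lambda_n^{(i)}B^{(i)})^{-1}\big(w_n-\lambda_n^{(i)}A^{(i)}w_n\big),\\
v_n^{(i)}=u_n^{(i)}+\lambda_n^{(i)}\big(A^{(i)}w_n-A^{(i)}u_n^{(i)}\big),\\
y_n^{(i)}=v_n^{(i)}+l^{(i)}\theta_n^{(i)}(T^{(i)}-I)v_n^{(i)},\\
z_n=\sum_{i=1}^m a^{(i)}y_n^{(i)},\\
x_{n+1}=\xi_nf(z_n)+(1-\xi_n)z_n,
\end{cases} \tag{5}
$$

*where, reading a quotient with zero denominator as $+\infty$,*

$$\lambda_{n+1}^{(i)}=\min\left\{\frac{\gamma^{(i)}\|w_n-u_n^{(i)}\|}{\|A^{(i)}w_n-A^{(i)}u_n^{(i)}\|},\ \lambda_n^{(i)}\right\},\qquad 0\le\alpha_n\le\min\left\{\frac{\beta_n}{\|x_n-x_{n-1}\|},\ \alpha\right\}. \tag{6}$$

*Assume that*

(i) *$\xi_n\in(0,1)$, $\xi_n\to0$ and $\sum_n\xi_n=\infty$;*

(ii) *$a^{(i)}>0$ and $\sum_{i=1}^ma^{(i)}=1$;*

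(iii) *$\theta_n^{(i)}\in[d^{(i)},e^{(i)}]\subset(0,\,2/|\zeta^{(i)}|)$;*

(iv) *$\beta_n>0$ and $\beta_n/\xi_n\to0$.*

*Then $x_n\to x^*$, where $x^*\in\Omega$ is the unique point with $x^*=P_\Omega f(x^*)$.*

*Proof.* By Lemma 2.3, $P_\Omega f$ is a well-defined contraction, so it has a unique fixed point $x^*$. The vector $q=f(x^*)-x^*$ satisfies

$$\langle q,x-x^*\rangle\le0\qquad\text{for all }x\in\Omega. \tag{7}$$

Put $\kappa=1-b$, $r_n=\|x_n-x^*\|$ and $t_n=\|z_n-x^*\|$. We omit the superscript $(i)$ in statements that hold for each $i$.

**Step 1.** *There are $c>0$ and $n_0$ such that, for $n\ge n_0$,*

$$c\sum_{i=1}^ma^{(i)}\Big(\|w_n-u_n^{(i)}\|^2+\|v_n^{(i)}-T^{(i)}v_n^{(i)}\|^2\Big)\le\|w_n-x^*\|^2-t_n^2. \tag{8}$$

By (6), $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\gamma/L\}>0$. Hence $\lambda_n/\lambda_{n+1}\to1$. Fix $\rho$ with $\max_i\gamma^{(i)}<\rho<1$. By (6) again, for all large $n$,

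$$\|v_n-u_n\|=\lambda_n\|Aw_n-Au_n\|\le\frac{\gamma\lambda_n}{\lambda_{n+1}}\|w_n-u_n\|\le\rho\|w_n-u_n\|. \tag{9}$$

Lemma 2.2 gives $\langle w_n-v_n,u_n-x^*\rangle\ge0$. Expanding both squares about $u_n$, we obtain for these $n$

$$
\begin{aligned}
\|w_n-x^*\|^2-\|v_n-x^*\|^2&=\|w_n-u_n\|^2-\|v_n-u_n\|^2+2\langle w_n-v_n,u_n-x^*\rangle\\
&\ge(1-\rho^2)\|w_n-u_n\|^2.
\end{aligned} \tag{10}
$$

By (3) divided by $|\zeta|$, and by (iii),

$$
\begin{aligned}
\|v_n-x^*\|^2-\|y_n-x^*\|^2&=2\theta_nl\langle v_n-x^*,v_n-Tv_n\rangle-\theta_n^2\|v_n-Tv_n\|^2\\
&\ge d\,(2/|\zeta|-e)\,\|v_n-Tv_n\|^2.
\end{aligned} \tag{11}
$$

Let $c$ be the least of the positive numbers $1-\rho^2$ and $d^{(i)}(2/|\zeta^{(i)}|-e^{(i)})$, $1\le i\le m$. Add (10) and (11), and average with the weights $a^{(i)}$. Since $t_n^2\le\sum_ia^{(i)}\|y_n^{(i)}-x^*\|^2$ by convexity, (8) follows.

**Step 2.** *For every $\varepsilon>0$ there is $N$ such that*

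$$r_{n+1}\le\max\{2\varepsilon,\ r_n-\kappa\varepsilon\xi_n\}\qquad\text{for all }n\ge N. \tag{12}$$

Suppose not. Then there is an infinite set $K$ of indices $n\ge n_0$ with

$$r_{n+1}>2\varepsilon\qquad\text{and}\qquad r_n<r_{n+1}+\kappa\varepsilon\xi_n. \tag{13}$$

In the rest of this step, $n$ ranges over $K$, and all bounds and limits are taken along $K$.

Take the inner product of

$$x_{n+1}-x^*=\xi_n\big(f(z_n)-f(x^*)\big)+(1-\xi_n)(z_n-x^*)+\xi_nq$$

with the unit vector $h_n=(x_{n+1}-x^*)/r_{n+1}$. This gives

$$r_{n+1}\le(1-\kappa\xi_n)t_n+\xi_n\langle q,h_n\rangle.$$

On the other hand, (8), (6) and (13) give, in turn,

$$t_n\le\|w_n-x^*\|\le r_n+\beta_n\le r_{n+1}+\kappa\varepsilon\xi_n+\beta_n.$$

Combining the last two displays,

$$0\le\frac{\|w_n-x^*\|-t_n}{\xi_n}\le\kappa(\varepsilon-t_n)+\langle q,h_n\rangle+\frac{\beta_n}{\xi_n}. \tag{14}$$

Here $\langle q,h_n\rangle\le\|q\|$ and $\beta_n/\xi_n\to0$. Since the right side of (14) is nonnegative, $t_n$ is bounded. Since it is bounded above and $\xi_n\to0$, we have $\|w_n-x^*\|-t_n\to0$. Thus $z_n$ and $w_n$ are bounded, and the right side of (8) tends to zero. Hence, for each $i$,

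$$w_n-u_n\to0\qquad\text{and}\qquad v_n-Tv_n\to0.$$

By (9) and (5), it follows successively that

$$v_n-w_n\to0,\qquad y_n-w_n\to0,\qquad z_n-w_n\to0,\qquad x_{n+1}-z_n=\xi_n\big(f(z_n)-z_n\big)\to0.$$

After passing to an infinite subset of $K$, we may therefore assume that $w_n$, $x_{n+1}$ and all the $u_n^{(i)}$ and $v_n^{(i)}$ converge weakly to the same point $\hat x$.

We check that $\hat x\in\Omega$. Demiclosedness gives $T\hat x=\hat x$. The vectors $g_n=(w_n-v_n)/\lambda_n$ lie in $(A+B)u_n$, and they tend to zero because $\inf\lambda_n>0$. So whenever $g\in(A+B)s$, monotonicity gives

$$0\le\langle g-g_n,s-u_n\rangle\to\langle g,s-\hat x\rangle.$$

By Lemma 2.2(b), $0\in(A+B)\hat x$. This holds for each $i$, so $\hat x\in\Omega$.

Now $\langle q,x_{n+1}-x^*\rangle\to\langle q,\hat x-x^*\rangle\le0$ by (7). Since $r_{n+1}>2\varepsilon$ and $x_{n+1}-z_n\to0$, we conclude that

$$\limsup\,\langle q,h_n\rangle\le0\qquad\text{and}\qquad\liminf t_n\ge2\varepsilon.$$

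The right side of (14) thus has upper limit at most $-\kappa\varepsilon<0$. This contradiction proves (12).

**Step 3.** Fix $\varepsilon>0$. Iterating (12) gives

$$r_{n+1}\le\max\Big\{2\varepsilon,\ r_N-\kappa\varepsilon\sum_{k=N}^n\xi_k\Big\}\qquad\text{for all }n\ge N.$$

By (i), the right side equals $2\varepsilon$ for all large $n$. As $\varepsilon$ is arbitrary, $x_n\to x^*$. $\square$

**Remark 1.** Step 1 and the identification of a weak cluster point have counterparts in [7]. The induction for boundedness, the estimates of the squared inertial term, the two recursions for $\|x_n-x^*\|^2$ and the He–Yang lemma [7, Lemma 2.6] are all replaced by (14) and Step 3. The maximal monotonicity of $A+B$ [7, Lemma 2.4] is not invoked.

**Remark 2.** We have stated the theorem with the conventions of its proof in [7] and of its special case [7, Theorem 4.1]: $f$ is a contraction, $l^{(i)}$ is the sign of $\zeta^{(i)}$, and the upper bound in (iii) is $2l^{(i)}/\zeta^{(i)}=2/|\zeta^{(i)}|$. The sign cannot be reversed, nor the bound increased. Indeed, take $\mathcal H=\mathbb R$, $m=1$, $A=B=f=0$, $\alpha_n=0$, $\theta_n=\theta>0$ and $Tx=(1-\zeta)x$. Then $x_{n+1}=(1-\xi_n)(1-l\theta\zeta)x_n$. For $x_1\ne0$ this sequence is unbounded if $l\zeta<0$ or if $\theta>2/|\zeta|$.

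**Remark 3.** The formula for $w_n$ was used only through $\|w_n-x_n\|\le\beta_n$. With the other hypotheses unchanged, the proof therefore applies to any choice of $w_n$ with $\|w_n-x_n\|/\xi_n\to0$.

## 4. Applications

For completeness, we recover the two convergence theorems that Eslamian and Kamandi derive from their main result. The facts from convex analysis used here can be found in [5].

### 4.1. Common solutions to variational inequality problems

For a nonempty closed convex set $C$, let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Theorem 4.1** ([7, Theorem 4.1]). *Let $C^{(1)},\dots,C^{(m)}\subset\mathcal H$ be nonempty, closed and convex. Let $A^{(i)}$, $T^{(i)}$, $f$ and the parameters be as in Theorem 3.1, and suppose that*

$$\Omega=\bigcap_{i=1}^m\big(\operatorname{Fix}(T^{(i)})\cap VI(C^{(i)},A^{(i)})\big)\ne\emptyset.$$

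*Then the sequence given by (5)–(6), with $u_n^{(i)}=P_{C^{(i)}}(w_n-\lambda_n^{(i)}A^{(i)}w_n)$, converges strongly to the fixed point of $P_\Omega f$.*

*Proof.* The normal cone operator $N_C$ is maximal monotone, all its resolvents equal $P_C$, and $(A+N_C)^{-1}(0)=VI(C,A)$. Apply Theorem 3.1 with $B^{(i)}=N_{C^{(i)}}$. $\square$

### 4.2. Convex minimization problem

**Theorem 4.2** ([7, Theorem 4.2]). *Let $\Phi:\mathcal H\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and let $\Psi:\mathcal H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Let $C$ be closed and convex, with $\Omega=C\cap\operatorname{argmin}_{\mathcal H}(\Phi+\Psi)\ne\emptyset$. Run (5)–(6) with*

$$m=1,\qquad A=\nabla\Phi,\qquad B=\partial\Psi,\qquad z_n=y_n=P_Cv_n,$$

*and with $f$ and the remaining parameters as in Theorem 3.1. Then $\{x_n\}$ converges strongly to the fixed point of $P_\Omega f$.*

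*Proof.* The operator $\nabla\Phi$ is monotone, $\partial\Psi$ is maximal monotone, and the zeros of their sum are the minimizers of $\Phi+\Psi$. The projection inequality shows that $P_C$ satisfies (3) with $\zeta=1$. The mapping $I-P_C$ is demiclosed at zero because $C$ is weakly closed. Apply Theorem 3.1 with $T=P_C$ and $\theta_n=1$. $\square$

## REFERENCES

[1] K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, *J. Nonlinear Anal. Optim.*, 3 (2012), 67–77.

[2] K. Aoyama and F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, 2014 (2014), Article 17.

[3] P. Barros, R. Behling, V. Guigues and L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, preprint, 2026, arXiv:2601.14451.

[4] H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.*, 26 (2001), 248–264.

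[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, Cham, 2017.

[6] A. Cegielski, A. Gibali, S. Reich and R. Zalas, An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, *Numer. Funct. Anal. Optim.*, 34 (2013), 1067–1096; arXiv:1304.0690.

[7] M. Eslamian and A. Kamandi, A novel algorithm for approximating common solution of a system of monotone inclusion problems and common fixed point problem, *J. Ind. Manag. Optim.*, early access December 2021.

[8] M. Fukushima, A relaxed projection method for variational inequalities, *Math. Programming*, 35 (1986), 58–70.

[9] A. Gibali and D. V. Thong, Tseng type methods for solving inclusion problems and its applications, *Calcolo*, 55 (2018), Article 49.

[10] S. He and C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, 2013 (2013), Article 942315.

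[11] T. Kawasaki and W. Takahashi, A strong convergence theorem for countable families of nonlinear nonself mappings in Hilbert spaces and applications, *J. Nonlinear Convex Anal.*, 19 (2018), 543–560.

[12] P. L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, 16 (1979), 964–979.

[13] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, 16 (2008), 899–912.

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, 29 (1962), 341–346.

[15] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, 241 (2000), 46–55.

[16] G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, 72 (1979), 383–390.

[17] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *Zh. Vychisl. Mat. Mat. Fiz.*, 4 (1964), 791–803.

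[18] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, 75 (2012), 742–750.

[19] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[20] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, 38 (2000), 431–446.

[21] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, 66 (2002), 240–256.
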